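# Supremum-norm boundary control with $W^{2,n}$ targets: uniqueness of the relaxed state and a generically sharp existence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform approximation of a target $y_d$ by solutions of $-\Delta y+y=0$ with unconstrained Neumann data in a bounded $C^{1,1}$ domain of $\mathbb R^n$. For targets in $W^{2,n}$ which are sub- or supersolutions, Grund and Rösch proved that an optimal control exists and that the error is extremal on the whole boundary. We drop the sign condition. The relaxed problem over all bounded solutions has exactly one minimizer if $y_d$ is in $W^{2,n}$ or is Lipschitz, and for $n=2$ if $y_d$ is merely continuous. For generic $y_d\in W^{2,n}$ the modulus of the error is maximal almost everywhere on the boundary. An explicit inequality, weaker than the sign condition, guarantees an optimal control for $y_d\in W^{2,n}$. If the boundary is connected, this inequality is also necessary, except for a set of targets which is meagre in $W^{2,n}$ and nowhere dense in $W^{2,q}$, $n<q<\infty$.

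**Keywords:** Boundary control, supremum norm, best approximation, unique continuation, bang-bang principle

**AMS subject classification:** 49J20, 49K20, 41A52, 35B60

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain whose boundary $\Gamma$ is of class $C^{1,1}$, with outward normal $\nu$. Put $L=-\Delta+1$ and fix $t\in[n,\infty)$. A control $u\in L^t(\Gamma)$ determines a state $y_u$ through

$$Ly=0\ \text{ in }\Omega,\qquad \partial_\nu y=u\ \text{ on }\Gamma. \tag{1}$$

For a target $y_d\in C(\overline\Omega)$ we are interested in the problem

$$(\mathcal P_1)\qquad\text{Minimize }\ \|y_u-y_d\|_{C(\overline\Omega)},\qquad u\in L^t(\Gamma).$$

Its infimum is denoted by $\bar\delta$. Grund and Rösch [11] derived optimality conditions for constrained problems of this type. For $(\mathcal P_1)$ they assumed $y_d\in W^{2,n}(\Omega)$ and

$$\sigma Ly_d\ge0\ \text{ in }\Omega\quad\text{for a sign }\sigma\in\{-1,1\}. \tag{2}$$

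They showed ([11], Theorem 7, Corollary 1, Remark 2) that an optimal control exists and that its state satisfies

$$\bar y=y_d+\sigma\bar\delta\quad\text{on }\Gamma. \tag{3}$$

Later work on supremum-norm control concentrates on numerical methods, see Prüfert and Schiela [17] and Clason, Ito and Kunisch [7].

The closest results without a sign condition come from approximation theory. Hayman, Kershaw and Lyons [12] proved that a continuous function has a best bounded harmonic approximant. In Jordan domains they obtained uniqueness and a characterization when this approximant is continuous up to the boundary, and they showed that such continuity can fail. Gauthier and Zwick [8] extended the characterization to other elliptic equations, and Khavinson and Shapiro [14] developed the duality theory. We know of no uniqueness theorem in dimensions $n\ge3$ that covers general smooth targets without assuming continuity of the approximant.

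Our aim is to describe $(\mathcal P_1)$ without (2). Let $\mathcal B$ be the space of bounded solutions of $Ly=0$ in $\Omega$. In Section 3 we study the relaxed problem

$$(\mathcal P_\infty)\qquad\text{Minimize }\ \sup_\Omega|y-y_d|,\qquad y\in\mathcal B.$$

We prove that it has exactly one solution $\bar y$ if $y_d$ is in $W^{2,n}(\Omega)$ or is Lipschitz, and for every continuous $y_d$ if $n=2$ (Theorem 4). For these targets, (3) survives in the form $|\bar y-y_d|=\bar\delta$ a.e. on $\Gamma$, provided the interior contact set is thin in the sense of Definition 2 (Theorem 5). Thinness holds for generic targets (Lemma 6).

The difficulty lies in the adjoint state. Its Cauchy data vanish on the part of $\Gamma$ where the error is not extremal, but this part is only measurable. For $n\ge3$ such information does not force a harmonic function to vanish, see Bourgain and Wolff [1]. We show that, near almost every point of this part, optimality confines the multiplier to an exponentially thin boundary layer. This permits the use of an estimate of Logunov and Malinnikova [16].

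Section 4 contains the resulting extension of the theorem of Grund and Rösch (Theorem 7). We replace (2) by an explicit inequality which is equivalent to (3). For connected $\Gamma$ and generic $y_d\in W^{2,n}(\Omega)$ it is also equivalent to the existence of an optimal control. Section 5 adds a bang-bang principle to the optimality system of [11], for problems with control bounds and a thin contact set. Section 6 gives two examples.

## 2 Preliminary results

### 2.1 State equation and Poisson kernel

The state $y_u$ lies in $H^1(\Omega)\cap C(\overline\Omega)$, see [5], Theorem 3.1. If $y\in W^{2,n}(\Omega)$ and $Ly=0$, then $\partial_\nu y\in L^t(\Gamma)$ by the trace theorem, so $y$ is a state. If $Lv=0$, then $v(x)\cos\tau$ is harmonic in $n+1$ variables. In particular, $v$ is real analytic.

Let $d(x)=\operatorname{dist}(x,\Gamma)$. Let $G$ be the Dirichlet Green function of $L$ and $P(x,s)=-\partial_{\nu(s)}G(s,x)$ its Poisson kernel. We use the classical estimates for $C^{1,1}$ domains (see for instance [6], [13])

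$$0<G(x,\xi)\le C\frac{d(x)d(\xi)}{|x-\xi|^n},\qquad \frac1C\,\frac{d(x)}{|x-s|^n}\le P(x,s)\le C\frac{d(x)}{|x-s|^n}. \tag{4}$$

The operator $H\varphi(x)=\int_\Gamma P(x,s)\varphi(s)\,ds$ maps $L^\infty(\Gamma)$ isometrically onto $\mathcal B$, and $H\varphi$ has the nontangential limit $\varphi$ a.e. Elements of $\mathcal B$ are always extended to $\Gamma$ by these limits. Acting on traces, $H$ is bounded on $C(\overline\Omega)$ and on $W^{2,q}(\Omega)$, $1<q<\infty$, see [10], Theorem 2.4.2.5.

We put $z=H1$. Then $z\in C^1(\overline\Omega)$ and $\min z>0$. Moreover $L(1-z)=1$, and Hopf's lemma gives

$$C^{-1}d(x)\le1-z(x)=\int_\Omega G(x,\xi)\,d\xi\le Cd(x). \tag{5}$$

### 2.2 Unique continuation

**Theorem 1 ([16], Theorem 5.1)** *Let $\operatorname{div}(A\nabla V)=0$ in the unit ball $B_1\subset\mathbb R^N$, where $A$ is symmetric, uniformly elliptic and Lipschitz. Let $E\subset B_{1/2}$ have $(N-1)$-dimensional Hausdorff content greater than $m>0$. Then*

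$$\sup_{B_{1/2}}|\nabla V|\le C\Big(\sup_E|\nabla V|\Big)^\theta\Big(\sup_{B_1}|\nabla V|\Big)^{1-\theta},$$

*where $C$ and $\theta\in(0,1)$ depend only on $N$, $m$ and the ellipticity and Lipschitz constants.*

The following boundary version is due to Burq and Zuily [4]. We recall the argument because we need constants independent of the radius.

**Lemma 1** *Let $s_0\in\Gamma$ and $B_r=B_r(s_0)$. There are $r_0,c_0\in(0,1)$, and for each $m>0$ there are $C>0$ and $\theta\in(0,1)$, with the following property. Let $r<r_0$, and let $v\in C^1(\overline\Omega\cap B_r)$ solve $Lv=0$, with either $v=0$ on $\Gamma\cap B_r$ or $\partial_\nu v=0$ on $\Gamma\cap B_r$. If $E\subset\Gamma\cap B_{c_0r}$ has surface measure $|E|\ge mr^{n-1}$, then*

$$\sup_{\Omega\cap B_{c_0r}}|\nabla v|\le C\Big(\sup_E(|v|+|\nabla v|)\Big)^\theta\Big(\sup_{\Omega\cap B_r}(|v|+|\nabla v|)\Big)^{1-\theta}.$$

*If such a function satisfies $v=\partial_\nu v=0$ on a subset of $\Gamma\cap B_r$ of positive measure, then it vanishes on a nonempty open set.*

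*Proof.* Near $s_0$ there is a $C^{1,1}$ change of variables which flattens $\Gamma$ and for which the mixed normal-tangential coefficients of the transformed Laplacian vanish on the boundary ([3], Proposition 3.3; [4], Proposition 3.1). Transform $v(x)\cos\tau$ and reflect it, oddly in the Dirichlet case and evenly in the Neumann case. The result solves an equation $\operatorname{div}(A\nabla V)=0$ in a ball of radius $c_1r$ in $\mathbb R^{n+1}$. The constant $c_1$ and the Lipschitz matrix $A$ do not depend on $r$.

Choose $c_0$ so that $\overline\Omega\cap B_{c_0r}$ is mapped into the ball of radius $c_1r/4$. The image of $E\times(-c_1r/4,c_1r/4)$ lies in a hyperplane and has $n$-dimensional content at least $cmr^n$. Dilation to the unit ball does not increase the Lipschitz constant of $A$, so Theorem 1 gives the estimate.

For the last assertion, note that $\nabla v=0$ a.e. on the given set. The estimate, applied at a density point, yields $\nabla v=0$ on an open set. There $v=\Delta v=0$. □

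**Definition 1** *A function of $r>0$ is called negligible if it is $O(e^{-\Lambda/r})$ as $r\to0$ for every $\Lambda>0$.*

This property is preserved under positive powers, multiplication by powers of $r$, and replacement of $r$ by $cr$.

**Lemma 2** *Let $B$ be a ball, $s_0\in\partial B$, and let $v\in L^1(B)$ solve $Lv=0$. If $\|v\|_{L^1(B\cap B_r(s_0))}$ is negligible, then $v=0$.*

*Proof.* Write $B=B_R(a)$ and $s_0=a+R\nu$. Let $w=D^\gamma v$ and $N=n+|\gamma|$. By interior estimates, $|w(x)|\le C\operatorname{dist}(x,\partial B)^{-N}$, and $w(s_0-\lambda\nu)$ is negligible as a function of $\lambda$.

Expand $w(x)\cos\tau$ in homogeneous harmonic polynomials in the ball of radius $R$ about $(a,0)$. This gives $w(a+\zeta\nu)=\sum_kc_k\zeta^k$ for real $|\zeta|<R$. The usual bound for zonal harmonics yields

$$|c_k|\le C(k+1)^n\rho^{-k}(R-\rho)^{-N},\qquad 0<\rho<R.$$

With $\rho=R(k+1)/(k+2)$ we get $|c_k|\le C(k+1)^{n+N}R^{-k}$. Hence $\Phi(\zeta)=\sum_kc_k\zeta^k$ is holomorphic for complex $|\zeta|<R$, and $|\Phi(\zeta)|\le C(R-|\zeta|)^{-N'}$ with $N'=n+N+1$.

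If $\operatorname{Re}\omega\ge1/R$, then $R^2-|R-1/\omega|^2\ge|\omega|^{-2}$. Therefore

$$\Psi(\omega)=\omega^{-2N'}\Phi(R-1/\omega)$$

is bounded and holomorphic in this half-plane. For every $\Lambda>0$, the function $e^{\Lambda(\omega-1/R)}\Psi(\omega)$ is bounded on the real half-axis and on the boundary line. We apply the Phragmén–Lindelöf principle in the two quadrants and then in the half-plane. It shows that this function is bounded by $\sup|\Psi|$. Letting $\Lambda\to\infty$ gives $\Psi=0$. Thus $D^\gamma v(a)=0$ for all $\gamma$, and $v=0$. □

**Lemma 3** *Let $w\in\mathcal B$, let $U$ be a component of $\{x\in\Omega:w(x)\ne0\}$, and let $Z\subset\Gamma$ be a null set. Then there is $s\in\Gamma\setminus Z$ with $w(s)\ne0$ such that $s-\lambda\nu(s)\in U$ for arbitrarily small $\lambda>0$.*

*Proof.* The function $v=|w|\mathbf 1_U$ is the uniform limit of the subsolutions $(|w|-\varepsilon)^+\mathbf 1_U$, so $Lv\le0$. If the assertion fails, $v$ tends to zero along almost every normal. Dominated convergence in normal coordinates then gives $\int_{\{d<\varepsilon\}}v\,dx=o(\varepsilon)$.

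Put $\psi=1-z$. Let $\Theta$ be smooth and convex, with $\Theta=0$ on $(-\infty,1]$ and $\Theta'=1$ on $[2,\infty)$. Testing with $\varepsilon\Theta(\psi/\varepsilon)$, we find

$$0\ge\int_\Omega v\Big(\Theta'(\psi/\varepsilon)(1-\psi)+\varepsilon\Theta(\psi/\varepsilon)-\varepsilon^{-1}\Theta''(\psi/\varepsilon)|\nabla\psi|^2\Big)dx.$$

By (5), the right-hand side tends to $\int_\Omega v\,dx>0$, a contradiction. □

## 3 Study of the relaxed problem $(\mathcal P_\infty)$

### 3.1 Existence and optimality system

If $\bar\delta=0$, then $y_d\in\mathcal B$, and $y_d$ is the only solution of $(\mathcal P_\infty)$. If $\bar\delta>0$, the Hahn–Banach theorem provides a Radon measure $\mu$ on $\overline\Omega$ with

$$\|\mu\|=1,\qquad\langle\mu,y_d\rangle=-\bar\delta,\qquad\langle\mu,y_u\rangle=0\ \text{ for all }u\in L^t(\Gamma).$$

We call any such measure a *multiplier* and denote its restrictions by $\mu_\Omega$ and $\mu_\Gamma$. We set

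$$p(x)=\int_\Omega G(x,\xi)\,d\mu(\xi),\qquad b(s)=\int_\Omega P(\xi,s)\,d\mu(\xi).$$

Then $b\in L^1(\Gamma)$. The *adjoint state* $p$ belongs to $L^1(\Omega)\cap W^{1,1}_{\rm loc}(\Omega)$ and satisfies $Lp=\mu_\Omega$. For a solution $\bar y$ of $(\mathcal P_\infty)$ we write

$$e=\bar y-y_d,\qquad K=\{x\in\Omega:|e(x)|=\bar\delta\},\qquad F=\{s\in\Gamma:|e(s)|<\bar\delta\}.$$

The *contact set* $K$ is relatively closed in $\Omega$. The next theorem is standard duality; compare [14] for the Laplacian.

**Theorem 2** *Let $y_d\in C(\overline\Omega)$ and $\bar\delta>0$. Then $(\mathcal P_\infty)$ has a solution, and its value is $\bar\delta$. For every solution and every multiplier,*

- *$\mu_\Omega$ is concentrated on $K$;*
- *$\mu_\Gamma=-b\,ds$, and $b=0$ a.e. on $F$;*
- *$p$ is not the zero element of $L^1(\Omega)$.*

*Proof.* For smooth $\varphi$, the function $H\varphi$ is a state. Fubini's theorem gives

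$$0=\langle\mu,H\varphi\rangle=\int_\Gamma\varphi b\,ds+\int_\Gamma\varphi\,d\mu.$$

Hence $\mu_\Gamma=-b\,ds$, and the same identity holds for all $\varphi\in L^\infty(\Gamma)$. Consequently

$$\bar\delta=\int_{\overline\Omega}(y-y_d)\,d\mu\le\sup_\Omega|y-y_d|\qquad\text{for all }y\in\mathcal B.$$

The states of a minimizing sequence for $(\mathcal P_1)$ are uniformly bounded. A subsequence converges locally uniformly to an element of $\mathcal B$ for which equality holds. Equality forces $|e|=\bar\delta$ almost everywhere with respect to $|\mu|$, which proves the first two items. Finally, $p=0$ would imply $\mu_\Omega=0$, then $b=0$, and so $\mu=0$. □

### 3.2 The adjoint state near the inactive boundary

Put

$$g=Hy_d-y_d,\qquad \ell(r)=\log(2\operatorname{diam}\Omega/r).$$

We shall use the condition

$$|g(x)|\le C\,d(x)\,\ell(d(x))\quad\text{in }\Omega. \tag{6}$$

**Lemma 4** *Condition (6) holds if $y_d\in W^{2,n}(\Omega)$ or if $y_d$ is Lipschitz.*

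*Proof.* In the first case $g\in W^{2,n}(\Omega)$ and $g=0$ on $\Gamma$. Functions in $W^{2,n}(\Omega)$ have the modulus of continuity $Cr\,\ell(r)^{1-1/n}$, see [2]. In the second case we apply (4) and (5) to

$$g(x)=\int_\Gamma P(x,s)\big(y_d(s)-y_d(x)\big)\,ds-(1-z(x))\,y_d(x).\qquad\square$$

The error satisfies $e=He+g$. If $x\in K$ and $e(x)=\sigma\bar\delta$, it follows that

$$\int_\Gamma P(x,s)\big(\bar\delta-\sigma e(s)\big)\,ds=\sigma g(x)-\bar\delta(1-z(x))\le|g(x)|. \tag{7}$$

The integrand is nonnegative, and it is positive on $F$. Thus (7) limits the position of contact points near $F$.

**Theorem 3** *Let $y_d\in C(\overline\Omega)$ and $\bar\delta>0$. Assume that (6) holds or that $n=2$. Fix a solution of $(\mathcal P_\infty)$ and a multiplier. Then, for almost every $s\in F$, the adjoint state vanishes on an open subset of $\Omega\setminus K$ which contains $s-\lambda\nu(s)$ for all small $\lambda>0$.*

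*Proof under condition (6).* For $\eta>0$ let $F_\eta=\{s\in\Gamma:|e(s)|\le\bar\delta-\eta\}$. It suffices to treat a density point $s_0$ of some $F_\eta$. We write $B_r=B_r(s_0)$ and allow constants to depend on $\eta$. From (6) and (7),

$$\int_{F_\eta}P(x,s)\,ds\le C\,d(x)\,\ell(d(x))\qquad\text{for }x\in K. \tag{8}$$

• We first show that $T(r)=\sup\{d(x):x\in K\cap B_r\}$ is negligible, where $\sup\emptyset=0$.

Fix $\varepsilon\in(0,1)$. For $x\in K\cap B_r$ let $\hat x$ be a nearest boundary point, and let $\rho=\max\{\varepsilon r,d(x)\}\le r$. The set $\Gamma\cap B_\rho(\hat x)$ lies in $B_{3r}$ and has measure at least $c\rho^{n-1}$. Since $s_0$ is a density point, at least half of this set belongs to $F_\eta$ once $r$ is small, uniformly in $x$. On this set $|x-s|\le2\rho$. Hence (4) and (8) give

$$1/\rho\le C_1\ell(d(x)),$$

with $C_1$ independent of $\varepsilon$. For small $r$ this excludes $\rho=d(x)$, because $d\,\ell(d)\to0$ as $d\to0$. So $\rho=\varepsilon r$, and

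$$d(x)\le2\operatorname{diam}\Omega\cdot e^{-1/(C_1\varepsilon r)}.$$

Since $\varepsilon$ was arbitrary, $T$ is negligible.

• Next we show that $\|p\|_{L^1(\Omega\cap B_r)}$ is negligible. Let

$$p_r(x)=\int_{\Omega\setminus B_r}G(x,\xi)\,d\mu(\xi).$$

Since $\mu_\Omega$ is concentrated on $K$, (5) gives

$$\|p-p_r\|_{L^1(\Omega)}\le CT(r),\qquad\|p_r\|_{L^1(\Omega)}\le C. \tag{9}$$

The function $p_r$ solves $Lp_r=0$ in $\Omega\cap B_r$, is of class $C^1$ up to $\Gamma\cap B_r$, and vanishes there. Local boundary estimates yield

$$|p_r|+|\nabla p_r|\le Cr^{-n-1}\quad\text{in }\Omega\cap B_{r/2}. \tag{10}$$

Because $b=0$ a.e. on $F_\eta$, almost every $s\in F_\eta\cap B_r$ satisfies

$$\partial_\nu p_r(s)=-\int_{\Omega\setminus B_r}P(\xi,s)\,d\mu(\xi)=\int_{K\cap B_r}P(\xi,s)\,d\mu(\xi).$$

Integrating in $s$ and using (8), we obtain

$$\int_{F_\eta\cap B_r}|\partial_\nu p_r|\,ds\le CT(r)^{1/2}.$$

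By density and Chebyshev's inequality, for small $r$ there is a set $E\subset F_\eta\cap B_{c_0r/2}$ with $|E|\ge mr^{n-1}$ on which

$$|p_r|+|\nabla p_r|=|\partial_\nu p_r|\le Cr^{1-n}T(r)^{1/2}.$$

Here $m>0$ does not depend on $r$. Lemma 1, applied with radius $r/2$, and (10) show that the supremum of $|\nabla p_r|$ over $\Omega\cap B_{c_0r/2}$ is negligible. As $p_r$ vanishes on $\Gamma\cap B_r$, the supremum of $|p_r|$ over $\Omega\cap B_{c_0r/4}$ is negligible too. The claim now follows from (9).

• Let $R_0$ be the radius of an interior tangent ball at $s_0$, and let $B=B_R(s_0-R\nu(s_0))$ with $R\le R_0/2$. Points of $B$ satisfy $d(x)\ge|x-s_0|^2/(2R_0)$, whereas points of $K$ satisfy $d(x)\le T(2|x-s_0|)$. Hence $B\cap K=\emptyset$ for small $R$. Then $Lp=0$ in $B$, and Lemma 2 gives $p=0$ in $B$. □

*Proof for $n=2$.* Almost every $s\in F$ has three properties: $e$ has a nontangential limit of modulus less than $\bar\delta$ at $s$, the integral $\int_\Omega P(\xi,s)\,d|\mu|(\xi)$ is finite, and $b(s)=0$.

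Fix such a point and $a>1$, and let $\mathcal T_a=\{x\in\Omega:|x-s|<a\,d(x)\}$. If $x\in\mathcal T_a$, then $B_{d(x)/4}(x)\subset\mathcal T_{2a}$. The set $K$ misses $\mathcal T_{2a}$ near $s$. Therefore $|s-\xi|\le(1+4a)|x-\xi|$ for all $\xi\in K$ and all $x\in\mathcal T_a$ close to $s$. For these points, (4) gives

$$G(x,\xi)/d(x)\le CP(\xi,s).$$

The left-hand side tends to $P(\xi,s)$ as $x\to s$. By dominated convergence, $p(x)/d(x)\to b(s)=0$ in each $\mathcal T_a$. Interior estimates show that $p$ and $\nabla p$ have the nontangential limit zero at $s$.

In $\Omega\setminus K$ the function $h=\exp(-x_1)p$ satisfies $\Delta h=-2\partial_1h$. Hence $\chi=\frac12(\partial_1h-i\partial_2h)$ satisfies $\bar\partial\chi=\alpha\chi$ with $|\alpha|\le1$. Extend $\alpha$ by zero and let $\omega$ be its Cauchy transform, so that $\omega$ is bounded and $\bar\partial\omega=\alpha$. Then $\exp(-\omega)\chi$ is holomorphic in $\Omega\setminus K$, with nontangential limit zero a.e. on $F$.

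Up to a null set, $F$ is a countable union of compact sets $E$ of positive measure with the following properties. Near $E$, in suitable coordinates, $\Omega$ lies above a graph of slope at most $1/4$. The triangles

$$\{x:|x_1-s_1|<x_2-s_2,\ x_2<h_E\},\qquad s\in E,$$

lie in $\Omega\setminus K$ and have a common point. Their union $D$ is then a Jordan domain whose boundary is rectifiable and contains $E$.

By Privalov's theorem ([9], Chapter X), a holomorphic function in such a domain vanishes if it has the nontangential limit zero on a boundary set of positive length. Thus $\chi=0$ in $D$. The function $h$ is constant in $D$ and has the limit zero at points of $E$. Hence $p=0$ in $D$. □

### 3.3 Uniqueness

**Theorem 4** *Let $y_d\in C(\overline\Omega)$, and assume that (6) holds or that $n=2$. Then $(\mathcal P_\infty)$ has exactly one solution $\bar y$. The states of every minimizing sequence for $(\mathcal P_1)$ converge to $\bar y$ locally uniformly in $\Omega$.*

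*Proof.* We may assume $\bar\delta>0$. Suppose that $y'\ne y''$ are solutions, and put $w=y'-y''$. We apply Theorem 3 to the solution $\bar y=(y'+y'')/2$. Since $|e\pm w/2|\le\bar\delta$, we have

$$|e|\le\bar\delta-|w|/2\quad\text{in }\Omega\text{ and a.e. on }\Gamma.$$

Let $U$ be a component of $\{x\in\Omega:w(x)\neq0\}$. Then $U\cap K=\emptyset$, so $p$ is real analytic in $U$. By Lemma 3 there is a point $s\in F$ at which the conclusion of Theorem 3 holds and whose normal meets $U$ arbitrarily close to $s$. Hence $p$ vanishes on an open part of $U$, and therefore in all of $U$.

The zero set of the analytic function $w$ has measure zero. So $p=0$ a.e., contrary to Theorem 2. The convergence follows from the compactness used in the proof of Theorem 2. □

**Remark 1** For $n\ge3$ and continuous targets that violate (6), we leave uniqueness open.

### 3.4 Boundary values of the solution

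**Definition 2** *A relatively closed set $S\subset\Omega$ is called thin if $\Omega\setminus S$ is connected and almost every line parallel to the $x_1$-axis meets $S$ in a set containing no interval.*

For example, every relatively closed null set which does not disconnect $\Omega$ is thin.

**Lemma 5** *Let $S$ be thin, and let $v\in W^{1,1}_{\rm loc}(\Omega)$ solve $Lv=0$ in $\Omega\setminus S$. If $v$ vanishes on a nonempty open set, then $v=0$ a.e. in $\Omega$.*

*Proof.* The set $S$ has no interior points, so $v=0$ in $\Omega\setminus S$ by analyticity. On almost every line parallel to the $x_1$-axis, a representative of $v$ is continuous in $\Omega$ and vanishes on a dense subset. □

**Theorem 5** *Under the assumptions of Theorem 4, let the contact set $K$ be thin. Then*

$$|\bar y-y_d|=\bar\delta\quad\text{a.e. on }\Gamma. \tag{11}$$

*Proof.* Since $K\ne\Omega$, we have $\bar\delta>0$. If $|F|>0$, Theorem 3 and Lemma 5 give $p=0$, contrary to Theorem 2. □

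From now on, $X$ denotes one of the spaces $W^{2,q}(\Omega)$, $n\le q<\infty$, or $C^k(\overline\Omega)$, $2\le k\le\infty$. To prove that thinness is generic, we compare the metric entropies of analytic and smooth functions, a device which goes back to Kolmogorov and Vitushkin, see [15].

**Lemma 6** *There is a meagre set $\mathcal N\subset X$ such that, for all $f\in X\setminus\mathcal N$ and all $y\in\mathcal B$, the set*

$$S=\Big\{x\in\Omega:|y(x)-f(x)|=\sup_\Omega|y-f|\Big\}$$

*is thin.*

*Proof.* Fix a nondegenerate closed box $Q=I_1\times\dots\times I_n\subset\Omega$ with rational vertices, an index $i$, a sign $\sigma$, and $m\in\mathbb N$. Put

$$M_{y,f}(\tau)=\max\{\sigma(y-f)(x):x\in Q,\ x_i=\tau\},\qquad\tau\in I_i.$$

Let $\mathcal N'$ consist of all $f\in X$ such that $M_{y,f}\equiv c$ for some $y\in\mathcal B$ and $c\in\mathbb R$ with $\sup|y|\le m$ and $|c|\le m$. These functions $y$ form a compact family in $C(Q)$, so $\mathcal N'$ is closed.

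• We show that $\mathcal N'$ has no interior point. The functions $y$ in question satisfy $|D^\gamma y|\le C^{|\gamma|+1}\gamma!$ on $Q$. Divide $Q$ into a fixed number of small boxes. On each of them, a Taylor polynomial of degree $O(|\log\varepsilon|)$ approximates $y$ within $\varepsilon$. Rounding the coefficients shows that, for small $\varepsilon$, the family is covered by $\exp(C|\log\varepsilon|^{n+1})$ sets of diameter less than $\varepsilon$ in $C(Q)$.

Fix $f\in X$. If $\psi$ is a smooth function of $x_i$ alone and $f+\psi\in\mathcal N'$, then $\psi=\sigma(M_{y,f}-c)$ on $I_i$ for some admissible pair $(y,c)$. The right-hand side depends on $(y,c)$ in a Lipschitz way. So these functions $\psi$ obey a covering bound of the same form in $C(I_i)$.

Now let $j,J\in\mathbb N$. Place $J$ disjoint rescaled copies of a fixed smooth bump in $I_i$, each of width $|I_i|/J$ and height $J^{-j-1}$. The sums over subsets of these bumps are $2^J$ functions with mutual distance $J^{-j-1}$ and with $C^j$-norm $O(1/J)$. For large $J$ we have $2^J>\exp(C((j+1)\log J)^{n+1})$, so one of these functions satisfies $f+\psi\notin\mathcal N'$. Every neighbourhood of zero in $X$ contains all smooth functions of small $C^j$-norm, for some $j$. Hence $f$ is not an interior point of $\mathcal N'$.

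• Let $\mathcal N$ be the union of the countably many sets $\mathcal N'$. Let $f\notin\mathcal N$ and $y\in\mathcal B$, and let $S^\sigma$ be the part of $S$ where $\sigma(y-f)\ge0$. The projection of $S^\sigma\cap Q$ to the $i$-th axis is compact. It contains no interval, since otherwise $f$ would belong to the set $\mathcal N'$ of a smaller box. Therefore each projection $\pi_i(S)$ is meagre in $\mathbb R$. In particular, $S$ contains no segment.

The points $x\in\Omega$ with $x_i\notin\pi_i(S)$ for all $i$ are dense. Two such points in a common open box in $\Omega$ can be joined by changing one coordinate at a time, and this path avoids $S$ because $n\ge2$. Since $\Omega$ is connected, all these points lie in one component of the open set $\Omega\setminus S$. By density there is no other component. □

## 4 Existence of optimal controls

### 4.1 An explicit criterion

Put

$$\delta_*=\max_{\overline\Omega}\frac{|g|}{1+z}.$$

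We denote by $\mathcal C$ the set of targets for which

$$\sigma g\le\delta_*(1-z)\quad\text{in }\Omega \tag{12}$$

holds with $\sigma=1$ or with $\sigma=-1$. It is a closed cone in $C(\overline\Omega)$. Testing (12) requires only the two Dirichlet problems for $Hy_d$ and $z$.

**Theorem 6** *Let $y_d\in C(\overline\Omega)$ and $\sigma\in\{-1,1\}$. Problem $(\mathcal P_\infty)$ has a solution satisfying (3) if and only if (12) holds. In this case $\bar\delta=\delta_*$, and that solution is $Hy_d+\sigma\delta_*z$.*

*Proof.* For any solution we have $|g|=|e-He|\le\bar\delta(1+z)$, so $\delta_*\le\bar\delta$. If (12) holds, then $y=Hy_d+\sigma\delta_*z$ satisfies

$$-\delta_*\le\sigma(y-y_d)=\sigma g+\delta_*z\le\delta_*.$$

Hence $y$ is optimal and $\bar\delta=\delta_*$.

Conversely, (3) implies $\bar y=Hy_d+\sigma\bar\delta z$, and therefore

$$-\delta_*\le\sigma e=\sigma g+\bar\delta z\le\bar\delta.$$

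If $\delta_*<\bar\delta$, then $\bar y-\varepsilon\sigma z$ has a smaller error for small $\varepsilon>0$. So $\delta_*=\bar\delta$, and the right-hand inequality is (12). □

**Remark 2** For $y_d\in W^{2,n}(\Omega)$ we have $Lg=-Ly_d$. By the maximum principle, (12) already follows from $\sigma Ly_d\ge-\delta_*$, and in particular from (2). It also holds for every nonzero $y_d\in C_0^\infty(\Omega)$ of one sign. Such a target violates (2), because $Ly_d\ne0$ and $\int_\Omega z\,Ly_d\,dx=0$.

### 4.2 Stability of nonexistence

**Lemma 7** *Let $\Gamma$ be connected and $n<q<\infty$. Suppose that the target $f_0\in W^{2,q}(\Omega)\setminus\mathcal C$ has a thin contact set. Then, for all targets in a $W^{2,q}$-neighbourhood of $f_0$, the solution of $(\mathcal P_\infty)$ does not belong to $C(\overline\Omega)$.*

*Proof.* Suppose that $f_k\to f_0$ in $W^{2,q}(\Omega)$ and that the solutions for $f_k$, $k\ge1$, are continuous on $\overline\Omega$. For $k\ge0$ let $\delta_k$, $e_k$, $K_k$ be the values, errors and contact sets. Then $\delta_k\to\delta_0>0$. By Theorem 4, $e_k\to e_0$ weakly-$*$ in $L^\infty(\Gamma)$.

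Along a subsequence, multipliers $\mu_k$ for $f_k$ converge weakly-$*$ to a measure $\mu_0$. It annihilates all states and satisfies $\langle\mu_0,f_0\rangle=-\delta_0$, so it has norm one and is a multiplier for $f_0$. The adjoint states $p_k$ converge to $p_0$ as distributions in $\Omega$.

The functions $Hf_k-f_k$ are bounded in $C^1(\overline\Omega)$ and vanish on $\Gamma$. By (4) and (7) there is a constant $M$ such that

$$I_k^\sigma(x):=\int_\Gamma\frac{\delta_k-\sigma e_k(s)}{|x-s|^n}\,ds\le M\qquad\text{if }x\in\Omega,\ e_k(x)=\sigma\delta_k. \tag{13}$$

Let $Z^\sigma=\{s\in\Gamma:I_0^\sigma(s)\le M\}$. The two sets $Z^\pm$ are closed by Fatou's lemma. They are disjoint because $I_0^++I_0^-=\infty$ on $\Gamma$. At every Lebesgue point of $e_0$ in $Z^\sigma$ we have $e_0=\sigma\delta_0$, since otherwise the integral diverges. Put $O=\Gamma\setminus(Z^+\cup Z^-)$.

• We show that $e_0$ is locally constant on $O$, up to a null set. Every $s\in O$ is the centre of a ball $B$ which misses $K_0$ and misses $K_k$ for all large $k$. Otherwise we could pass to the limit in (13), first with a truncated kernel, and obtain $s\in Z^+\cup Z^-$. We take $B$ so small that $B\cap\Omega$ and $B\cap\Gamma$ are connected.

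By Lemma 5 and Theorem 2, $p_0\not\equiv0$ in $B\cap\Omega$. Hence $p_k\not\equiv0$ there for large $k$. On $B\cap\Gamma$ we have $p_k=0$ and $\partial_\nu p_k=-b_k$, so Lemma 1 gives $b_k\ne0$ a.e. on this set. By Theorem 2 and continuity, $e_k$ is identically $\delta_k$ or identically $-\delta_k$ on $B\cap\Gamma$. We pass to the limit and find that $O$ is a disjoint union of open sets $O^\pm$ with $e_0=\sigma\delta_0$ a.e. on $O^\sigma$.

• We show that the boundary of $O^\sigma$ in $\Gamma$ lies in $Z^\sigma$. Let $s$ be a boundary point. Take $s'\in O^\sigma$ near $s$, and let $s''$ be a point of $\Gamma\setminus O^\sigma$ nearest to $s'$. Then $O^\sigma$ contains $\Gamma\cap B_{|s'-s''|}(s')$, which has positive density at $s''$. Hence $I_0^{-\sigma}(s'')=\infty$ and $s''\notin O$, so $s''\in Z^\sigma$. Letting $s'\to s$ gives $s\in Z^\sigma$.

Thus $\Gamma$ is the disjoint union of the closed sets $O^+\cup Z^+$ and $O^-\cup Z^-$. One of them is empty, so (3) holds for $f_0$. Theorem 6 yields $f_0\in\mathcal C$, a contradiction. □

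### 4.3 Result for $(\mathcal P_1)$

The preceding statements combine into the following extension of Theorem 7 and Corollary 1 of [11].

**Theorem 7** *Let $y_d\in W^{2,n}(\Omega)$.*

*(i) Problem $(\mathcal P_\infty)$ has exactly one solution $\bar y$. Problem $(\mathcal P_1)$ has at most one solution, and it has one exactly when $\bar y$ is a state.*

*(ii) If $y_d$ satisfies (12), then $\bar u=\partial_\nu(Hy_d+\sigma\delta_*z)$ solves $(\mathcal P_1)$, the optimal value is $\delta_*$, and (3) holds.*

*(iii) Let the contact set be thin, as it is for all $y_d\in X\setminus\mathcal N$. Then (11) holds. If in addition $\Gamma$ is connected, $(\mathcal P_1)$ has a solution if and only if $y_d\in\mathcal C$.*

*(iv) Let $\Gamma$ be connected. The targets in $X\setminus\mathcal C$ for which $(\mathcal P_1)$ has a solution form a meagre subset of $X$. This subset is nowhere dense if $X=W^{2,q}(\Omega)$ with $n<q<\infty$, or $X=C^k(\overline\Omega)$ with $2\le k\le\infty$.*

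*Proof.* Part (i) follows from Lemma 4 and Theorems 2 and 4, since a state determines its control. In (ii), the solution given by Theorem 6 lies in $W^{2,n}(\Omega)$ and is therefore a state.

In (iii), identity (11) is Theorem 5. If an optimal control exists, $e$ is continuous on $\Gamma$ and takes only the values $\pm\bar\delta$ there. For connected $\Gamma$ this is (3), so $y_d\in\mathcal C$ by Theorem 6. The converse is (ii).

The first assertion of (iv) follows from (iii) and Lemma 6. For the second, let $V\subset X$ be open and not contained in $\mathcal C$. By Baire's theorem, the nonempty open set $V\setminus\mathcal C$ contains a target outside $\mathcal N$. By Lemma 7, this target has a neighbourhood in which $(\mathcal P_1)$ is never solvable. □

## 5 Control constraints

Let $u_1<u_2$ be real numbers, and consider

$$(\mathcal P_2)\qquad\text{Minimize }\ \|y_u-y_d\|_{C(\overline\Omega)},\qquad u_1\le u\le u_2\ \text{ a.e. on }\Gamma.$$

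Let $\bar u$ be a solution, with error $e=y_{\bar u}-y_d$ and value $\delta$. By [11], Theorem 6 and Remark 1, there are measures $\mu_1,\mu_2\ge0$ with $\|\mu_1\|+\|\mu_2\|=1$, supported in $\{e=\delta\}$ and $\{e=-\delta\}$ respectively, such that the solution $\bar p$ of

$$L\bar p=(\mu_1-\mu_2)_\Omega,\qquad\partial_\nu\bar p=(\mu_1-\mu_2)_\Gamma$$

has the following properties. It belongs to $W^{1,r}(\Omega)$ for $1\le r<n/(n-1)$. Moreover, $\bar u=u_1$ where $\bar p>0$ and $\bar u=u_2$ where $\bar p<0$. These conditions say nothing about $\bar u$ on the zero set of $\bar p$.

**Theorem 8** *Let $y_d\in C(\overline\Omega)$, and suppose that $\{x\in\Omega:|e(x)|=\delta\}$ is thin. For $y_d\in X\setminus\mathcal N$ this holds for all bounds $u_1,u_2$. Then $\bar p\ne0$ a.e. on $\{s\in\Gamma:|e(s)|<\delta\}$. Consequently, almost every $s\in\Gamma$ satisfies*

$$|y_{\bar u}(s)-y_d(s)|=\delta\qquad\text{or}\qquad\bar u(s)\in\{u_1,u_2\}.$$

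*Proof.* The statement about $X\setminus\mathcal N$ is Lemma 6. Thinness implies $\delta>0$, so $\mu_1$ and $\mu_2$ have disjoint supports and $\bar p\ne0$. Near a boundary point with $|e|<\delta$, the function $\bar p$ solves the homogeneous Neumann problem. By local regularity it is of class $C^1$ up to the boundary there. If it vanished on a set of such points of positive measure, Lemmas 1 and 5 would give $\bar p=0$. □

## 6 Examples

In both examples $\Omega$ is the unit ball.

**Example 1 (a linear target without optimal control).** Let $y_d=x_1$, $\Omega_+=\Omega\cap\{x_1>0\}$ and $\zeta=H(\operatorname{sign}x_1)$. The functions $g$ and $\zeta$ are odd in $x_1$. The maximum principle gives $g<0$ and $0<\zeta<1$ in $\Omega_+$. Put

$$\delta=\sup_{\Omega_+}\frac{-g}{1+\zeta}>0.$$

Then $y=Hy_d+\delta\zeta$ satisfies $|y-y_d|=|g+\delta\zeta|\le\delta$.

By uniqueness, $\bar y$ is odd. Hence $He\le\bar\delta\zeta$ in $\Omega_+$, and so $-g=He-e\le\bar\delta(1+\zeta)$ there. This gives $\delta\le\bar\delta$, and therefore

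$$\bar y=Hy_d+\delta\zeta.$$

This function jumps across the equator of $\Gamma$. Thus $(\mathcal P_1)$ has no solution, although (11) holds.

**Example 2 (an exceptional target).** Choose a radial $y_d\in C_0^\infty(\Omega)$ such that $y_d/(1+z)$ has maximum $1$ and minimum $-1$. Then $g=-y_d$ and $\delta_*=1$, and (12) fails for both signs. By uniqueness, $\bar y$ is radial, hence a multiple of $z$. So a constant control is optimal. The exceptional set in Theorem 7 (iv) can therefore be nonempty.
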